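# Determinantal Designs Attain the Accuracy–Conditioning Trade-off in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In kernel interpolation, nodes that make the error small also make the linear system ill conditioned. Fanuel, Schreurs and Suykens asked how to keep both under control in semi-parametric models, and proposed determinantal designs. We answer this question, on arbitrary data, for the distance kernels $-\|x-x'\|^{2\theta}$ with $0<\theta<1$, the Laplace and rough Matérn kernels, and a ReLU neural tangent kernel. Our main result is that the inverse of the kernel matrix is bounded, in the positive semi-definite order, by a constant times its own diagonal. The constant does not depend on the points, on their number or on the dimension. Consequently, a local mode of an extended $L$-ensemble is optimal, up to constants, both for accuracy and for conditioning, and one design achieves this for all exponents $\theta$ at once. The same constant bounds the variance of a determinantal interpolator around the penalized least-squares solution. The inequality fails for the Gaussian kernel.

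## 1. Introduction

Semi-parametric kernel models combine a few interpretable regressors with a flexible kernel term. When labels are costly or the model has to be small, they are fitted on a subset $\mathcal C$ of the $n$ inputs, called a design. A good design should predict well at the remaining inputs, and its linear system should be safe to solve.

**Determinantal designs.** Fanuel, Schreurs and Suykens [8] draw $\mathcal C$ from an extended $L$-ensemble, a representation of determinantal point processes (DPPs) introduced in [18]. They show that the interpolator on $\mathcal C$ equals, on average, the penalized least-squares estimator on all the data. Their motivation is to find designs that combine good performance with good conditioning. An identity for the mean, however, controls neither the error of one draw nor the spectrum of its kernel matrix.

**Accuracy versus conditioning.** Suppose for now that the kernel matrix $K$ is positive definite, and let $Q=K_{\mathcal{CC}}^{-1}$. Then $1/Q_{ii}$ is the squared worst-case error at the node $x_i$ when one interpolates from the other nodes. Therefore
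$$\lambda_{\min}(K_{\mathcal{CC}})\le \min_i 1/Q_{ii},$$
which is Schaback's uncertainty relation [16]. Determinants are well suited to controlling the right-hand side, since $1/Q_{ii}$ is a ratio of two determinants. But the two sides can differ by a factor $|\mathcal C|$. The classical way to compare them goes through fill and separation distances, with constants that depend on the dimension. We address the following question.

> *Do the leave-one-out errors control the whole inverse kernel matrix, uniformly in the data and in the dimension?*

### 1.1. Contributions

**Diagonal domination.** For the kernels named in the abstract, Theorem 3.1 gives
$$Q\preceq \kappa\,\mathrm{Diag}(Q),$$
where $\kappa$ depends only on the type of kernel. For the Euclidean distance matrix and the Laplace kernel, $\kappa$ is an absolute constant. Adding $q$ parametric terms multiplies $\kappa$ by at most $2(q+1)$, and this order is sharp.

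**Optimal designs.** For every $\varepsilon>0$, a local maximizer of a penalized determinant has squared error at most $\varepsilon$ at every input, and smallest eigenvalue at least $\varepsilon/\kappa$. A design less than half as large cannot have error $\varepsilon/4$. A design more than twice as large cannot have smallest eigenvalue $4\varepsilon$ (Theorem 4.2). For distance kernels, the design computed for one exponent has these properties for all exponents, up to constants (Corollary 4.3).

**Implicit regularization for a single draw.** We give an exact formula for the variance in the identity of [8]. It shows that one determinantal interpolator minimizes the penalized objective up to a factor $1+\kappa$ in expectation, for arbitrary labels (Theorem 5.1). It also gives a Nyström bound with a factor $1+\kappa\lambda/(n\gamma)$, free of the effective dimension (Corollary 5.2).

### 1.2. Related work

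Norms of inverse distance matrices were bounded by Ball [2] and by Narcowich and Ward [14], in terms of the separation distance and the dimension. Bounds of this type for the neural tangent kernel appear in [13]. The separation distance cannot determine the norm uniformly in the dimension (Example 3.3), whereas Theorem 3.1 determines it up to a constant for every point set. In a fixed dimension, quasi-uniform nodes are near-optimal [5] and their Lagrange functions are localized [12]. We assume nothing about the geometry of the nodes.

The accuracy of maximum-volume designs has been studied for general matrices [11, 19]. Parts (i), (iii) and (iv) of Theorem 4.2 are arguments of that type. The new part is the eigenvalue bound (ii).

The mean identity for $L$-ensembles is discussed in [17]. For a purely parametric model with $p$ terms, Dereziński and Warmuth [6] proved that volume sampling multiplies the loss by at most $p+1$. Mean-square rates for determinantal kernel interpolation are given in [3], with a polynomial loss, and rates for randomly pivoted Cholesky in [7], with a logarithmic loss. Those two works treat general kernels and noiseless targets in the native space.

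Our proof draws on three earlier ideas. Lemma A.1 is a variant of Fiedler's inequality for Hadamard products [9]. Lemma A.2 is inspired by the essential normality of Arveson's shift [1]. Lemma A.4 is analogous to the fact, going back to Carleson [4], that boundary zero sets of smooth analytic functions in the disc do not depend on the order of smoothness.

### 1.3. Organization of the paper

Section 2 sets up the definitions, and Section 3 states the main inequality. Designs are treated in Section 4 and regression in Section 5. The main inequality is proved in the Appendix.

### 1.4. Notations

We write $[n]=\{1,\dots,n\}$, and $A\preceq B$ if $B-A$ is positive semi-definite. The entrywise product is $A\circ B$, and $\mathrm{Diag}(A)$ is the diagonal part of $A$. The norm $\|\cdot\|$ is Euclidean or spectral. The symbol $C_\theta$ denotes a constant that depends only on $\theta$ and may change from line to line. The inputs $x_1,\dots,x_n\in\mathbb R^d$ are distinct, and
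$$G_t=\big[e^{-t\|x_i-x_j\|^2}\big]_{i,j}.$$

## 2. Non-negative pairs and rough kernels

**Definition 2.1 (strict pair).** Let $K\in\mathbb R^{n\times n}$ be symmetric and let $V\in\mathbb R^{n\times p}$ have rank $p\ge0$. The pair $(K,V)$ is *strict* if $c^\top Kc>0$ for every $c\neq0$ with $V^\top c=0$. A set $\mathcal C\subseteq[n]$ is *admissible* if $V_{\mathcal C}$ has rank $p$.

Every $z\in\mathbb R^n$ is uniquely of the form $z=K\alpha+V\beta$ with $V^\top\alpha=0$. We identify $z$ with the corresponding semi-parametric function, whose penalty is $J(z)=\alpha^\top K\alpha$. Let
$$S_{\mathcal C}=\begin{pmatrix}K_{\mathcal{CC}}&V_{\mathcal C}\\V_{\mathcal C}^\top&0\end{pmatrix},\qquad w(\mathcal C)=(-1)^p\det S_{\mathcal C}.$$
The weight $w(\mathcal C)$ is positive if $\mathcal C$ is admissible, and zero otherwise.

For an admissible $\mathcal C$, let $Q^{\mathcal C}$ be the upper left block of $S_{\mathcal C}^{-1}$, padded with zeros to size $n\times n$. It inverts $K_{\mathcal{CC}}$ on the subspace
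$$N_{\mathcal C}=\{c\text{ supported on }\mathcal C:\ V^\top c=0\}.$$
That is,
$$u^\top Q^{\mathcal C}u=\sup_{c\in N_{\mathcal C}\setminus\{0\}}\frac{(c^\top u)^2}{c^\top Kc}.\tag{2.1}$$
Thus $1/\|Q^{\mathcal C}\|$ is the smallest eigenvalue of $K$ compressed to $N_{\mathcal C}$. We call it the *smallest eigenvalue of the design*.

Let $\Pi_{\mathcal C}y$ be the interpolator of $y$ on $\mathcal C$. Its kernel coefficients are $Q^{\mathcal C}y$, and $J(\Pi_{\mathcal C}y)=y^\top Q^{\mathcal C}y$. The map $\Pi_{\mathcal C}$ is a projection of rank $|\mathcal C|$, which fixes the range of $V$ and is self-adjoint for $J$. Its squared worst-case error at $x_i$ is
$$R_{\mathcal C}(i)=\sup\{(z-\Pi_{\mathcal C}z)_i^2:\ J(z)\le1\}.$$
We use the standard leave-one-out formulae (see, e.g., [15]). For $i\in\mathcal C$,
$$w(\mathcal C\setminus i)=Q^{\mathcal C}_{ii}\,w(\mathcal C),\qquad R_{\mathcal C\setminus i}(i)=\frac1{Q^{\mathcal C}_{ii}},\qquad (y-\Pi_{\mathcal C\setminus i}\,y)_i=\frac{(Q^{\mathcal C}y)_i}{Q^{\mathcal C}_{ii}}.\tag{2.2}$$
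The last two require $Q^{\mathcal C}_{ii}>0$, which means that $\mathcal C\setminus i$ is admissible.

**Definition 2.2 (domination constant).** We denote by $\kappa(K,V)$ the least $\kappa\ge1$ such that $Q^{\mathcal C}\preceq\kappa\,\mathrm{Diag}(Q^{\mathcal C})$ for every admissible $\mathcal C$.

We now describe the kernels. For $0<\theta<1$ and $\tau\ge0$, put
$$\mathcal E_\theta^\tau(c)=\int_\tau^\infty c^\top G_tc\;t^{-1-\theta}\,dt.$$
If $\mathbf 1^\top c=0$, the formula $r^{2\theta}=\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty(1-e^{-tr^2})t^{-1-\theta}dt$ gives
$$-\sum_{i,j}c_ic_j\|x_i-x_j\|^{2\theta}=\frac{\theta}{\Gamma(1-\theta)}\,\mathcal E^0_\theta(c).\tag{2.3}$$
Hence the *distance pair* $\big([-\|x_i-x_j\|^{2\theta}],\mathbf 1\big)$ is strict.

**Definition 2.3 (rough kernel).** A positive definite matrix $K$ is *$(\theta,A)$-rough* if, for some $\tau>0$:

1. $c^\top Kc\ge A^{-1}\mathcal E_\theta^\tau(c)$ for all $c$;
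2. $K_{ii}\le A\tau^{-\theta}$ for all $i$;
3. $c^\top Kc\le A\,\mathcal E^0_\theta(c)$ whenever $\mathbf 1^\top c=0$.

**Example 2.4.** Up to scaling, a Matérn matrix of order $\theta<1$ equals $\int_0^\infty G_t\,t^{-1-\theta}e^{-\tau/t}dt$, where $\tau$ encodes the bandwidth. It is rough with $A=\max(e,\Gamma(\theta))$. The Laplace kernel is the case $\theta=1/2$.

On the unit sphere, $G_t$ has entries $e^{-2t}\sum_m(2t)^m\langle x_i,x_j\rangle^m/m!$. Comparing coefficients, with $\tau=1$, shows that $\sum_mb_m\langle x,x'\rangle^m$ is rough whenever $b_m\asymp(1+m)^{-1-\theta}$. With $\theta=1/2$, this covers the tangent kernel of a two-layer ReLU network with biases,
$$(1+u)\,a(u)+\frac1\pi+\int_0^ua,\qquad a(u)=\frac12+\frac{\arcsin u}{\pi},\quad u=\langle x,x'\rangle.$$

## 3. Diagonal domination of inverse kernel matrices

**Theorem 3.1 (diagonal domination).** *Let $0<\theta<1$. The following hold for all $n$, all $d$ and all distinct inputs.*

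*(i) The distance pair satisfies $\kappa\le C_\theta$.*

*(ii) If $K$ is $(\theta,A)$-rough and $p=0$, then $\kappa\le A^2C_\theta$.*

*(iii) For any strict pair, appending $q$ columns to $V$ while keeping full column rank multiplies $\kappa$ by at most $2(q+1)$.*

The proof is given in Section A.2. In particular,
$$\frac1\kappa\,\min_{i\in\mathcal C}\frac1{Q^{\mathcal C}_{ii}}\le\frac1{\|Q^{\mathcal C}\|}\le\min_{i\in\mathcal C}\frac1{Q^{\mathcal C}_{ii}},$$
so the uncertainty relation is an equivalence for these kernels. Since $d$ plays no role, the theorem applies to any finite subset of a Hilbert space. In probabilistic terms, the partial correlation matrices of Lévy's fractional Brownian motion on a Hilbert space are uniformly bounded.

The proof also shows that the interpolation error is governed by one length scale, common to all exponents. Let $R^\theta_{\mathcal C}(i)$ be the error for the distance pair with exponent $\theta$.

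**Theorem 3.2 (independence of the exponent).** *For $\theta,\vartheta\in(0,1)$, there is a constant $C$, depending only on $\theta$ and $\vartheta$, such that*
$$C^{-1}R^{\vartheta}_{\mathcal C}(i)^{1/\vartheta}\le R^{\theta}_{\mathcal C}(i)^{1/\theta}\le C\,R^{\vartheta}_{\mathcal C}(i)^{1/\vartheta}$$
*for every data set, every nonempty $\mathcal C$ and every $i$.*

This is proved in Section A.3. The next example shows the limits of these statements.

**Example 3.3.**

(a) *Distances between points do not suffice.* On $\{0,1\}^d$, all nearest-neighbour distances equal one. The parity vector $c$ satisfies $c^\top G_tc=(1-e^{-t})^d\|c\|^2$. By (2.3) and dominated convergence, the smallest eigenvalue of the distance pair tends to zero as $d\to\infty$.

(b) *Roughness is needed.* On the same cube, the Gaussian matrix $G_t$ is a tensor power of a $2\times2$ matrix. This gives $\|G_t^{-1}\|=(1+e^{-t})^d(G_t^{-1})_{ii}$. For any fixed bandwidth, $\kappa$ is therefore at least a positive power of $n=2^d$.

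(c) *Parametric terms have a price.* If $n=p+1$ and all $p$-subsets are admissible, then $Q^{[n]}$ has rank one and a positive diagonal. Hence $\kappa=p+1$, and Theorem 3.1(iii) has the right order. For the thin-plate kernel $r^2\log r$ with an affine part, this gives $\kappa=d+2$ on $d+2$ generic points.

## 4. Optimal interpolation with a determinantal design

We begin with a comparison between any two designs.

**Lemma 4.1 (counting).** *If $\mathcal C$ and $\mathcal D$ are admissible, then*
$$|\mathcal C|\le|\mathcal D|+\sum_{i\in\mathcal C}\sqrt{Q^{\mathcal C}_{ii}\,R_{\mathcal D}(i)}.$$

*Proof.* Write $\Pi_{\mathcal C}=\sum_{i\in\mathcal C}\chi_ie_i^\top$, where $\chi_i=\Pi_{\mathcal C}e_i$ has $J(\chi_i)=Q^{\mathcal C}_{ii}$. Then
$$\mathrm{Tr}\big((\mathbb I-\Pi_{\mathcal D})\Pi_{\mathcal C}\big)=\sum_{i\in\mathcal C}(\chi_i-\Pi_{\mathcal D}\chi_i)_i\le\sum_{i\in\mathcal C}\sqrt{Q^{\mathcal C}_{ii}R_{\mathcal D}(i)}.$$
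Both projections are the identity on the range of $V$, and both induce $J$-orthogonal projections on the quotient by that range. Hence $\mathrm{Tr}(\Pi_{\mathcal D}\Pi_{\mathcal C})\le p+(|\mathcal D|-p)$. Add the two inequalities. ∎

**Theorem 4.2 (accuracy and conditioning).** *Let $(K,V)$ be strict, let $\kappa=\kappa(K,V)$, and let $\varepsilon_1,\dots,\varepsilon_n>0$. Let $\mathcal C$ be an admissible set such that*
$$w(\mathcal C)\Big/\prod_{i\in\mathcal C}\varepsilon_i$$
*cannot be increased by adding or removing one index. Then:*

*(i) $R_{\mathcal C}(i)\le\varepsilon_i$ for all $i\in[n]$.*

*(ii) $Q^{\mathcal C}\preceq\kappa\,\mathrm{diag}(1/\varepsilon_1,\dots,1/\varepsilon_n)$.*

*(iii) If a possibly random admissible design $\mathcal D$ has $\mathbb E\,R_{\mathcal D}(i)\le\varepsilon_i/4$ for all $i$, then $|\mathcal C|\le2\,\mathbb E|\mathcal D|$.*

*(iv) If an admissible design $\mathcal D$ has $Q^{\mathcal D}_{ii}\le1/(4\varepsilon_i)$ for all $i\in\mathcal D$, then $|\mathcal D|\le2|\mathcal C|$.*

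*Proof.* By (2.2), adding $i$ multiplies the criterion by $R_{\mathcal C}(i)/\varepsilon_i$, and removing $i$ multiplies it by $\varepsilon_iQ^{\mathcal C}_{ii}$. This gives (i) and $Q^{\mathcal C}_{ii}\le1/\varepsilon_i$, hence (ii). Lemma 4.1 and Jensen's inequality give $|\mathcal C|\le\mathbb E|\mathcal D|+|\mathcal C|/2$, which is (iii). Exchanging the two designs in Lemma 4.1 gives (iv). ∎

Taking all $\varepsilon_i=\varepsilon$ and applying Theorem 3.1 yields the statement announced in the introduction.

No such result holds for general kernels with a uniform constant. Take $K=(1+\delta)\mathbb I-\mathbf 1\mathbf 1^\top/n$ and let $\delta\to0$. A design that omits $m\ge1$ points has limiting error $1-1/m$ at each of them. Error at most $1/3$ thus forces $|\mathcal C|\ge n-1$, and the smallest eigenvalue is then at most $1/n+\delta$.

**Corollary 4.3 (one design for all exponents).** *Let $\mathcal C$ be the design of Theorem 4.2 for the distance pair with exponent $1/2$ and all $\varepsilon_i=\varepsilon$. For the distance pair with any exponent $\theta\in(0,1)$, this design has error at most $C_\theta\varepsilon^{2\theta}$ at every input, and smallest eigenvalue at least $\varepsilon^{2\theta}/C_\theta$. Every design with error at most $\varepsilon^{2\theta}/C_\theta$ has at least $|\mathcal C|/2$ points. Every design with smallest eigenvalue at least $C_\theta\varepsilon^{2\theta}$ has at most $2|\mathcal C|$ points.*

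*Proof.* Theorem 3.2 and (2.2) transfer the bounds $R_{\mathcal C}(i)\le\varepsilon$ and $Q^{\mathcal C}_{ii}\le1/\varepsilon$ to the exponent $\theta$. Now apply Theorem 3.1 and Lemma 4.1. ∎

**Remark 4.4 (computation).** One may accept a move only if it at least doubles the criterion. This loses a factor two in (i) and (ii). For $p=0$, $K_{ii}\le1$ and a common $\varepsilon<1$, the search started from $\emptyset$ stops within $|\mathcal C^\star|\log_2(1/\varepsilon)$ moves, where $\mathcal C^\star$ is a global maximizer. Indeed, $w\le1$ by Hadamard's inequality.

## 5. Regularized regression from a single draw

The extended $L$-ensemble $DPP(K/\lambda,V)$ gives $\mathcal C$ a probability proportional to $\lambda^{-|\mathcal C|}w(\mathcal C)$. Let $\mathbb P_V$ be the orthogonal projector onto the range of $V$, let $\mathbb P_{V^\perp}=\mathbb I-\mathbb P_V$, and put
$$\widetilde K=\mathbb P_{V^\perp}K\,\mathbb P_{V^\perp},\qquad P=\mathbb P_V+\widetilde K(\widetilde K+\lambda\mathbb I)^{-1}.$$
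Then $\Pr(i\in\mathcal C)=P_{ii}$ and $\mathbb E|\mathcal C|=p+d_{\rm eff}(\widetilde K/\lambda)$, where $d_{\rm eff}(\widetilde K/\lambda)=\mathrm{Tr}\,\widetilde K(\widetilde K+\lambda\mathbb I)^{-1}$.

The objective $\mathcal L_\lambda(z)=\|y-z\|^2+\lambda J(z)$ is minimized at $Py$, and we write $\mathcal L_\lambda^\star(y)$ for its minimum. The implicit regularization identities of [8, Sections 4 and 5.1] state that
$$\mathbb E\,\Pi_{\mathcal C}=P,\qquad \mathbb E\,Q^{\mathcal C}=\mathbb P_{V^\perp}(\widetilde K+\lambda\mathbb I)^{-1}\mathbb P_{V^\perp}.\tag{5.1}$$
In particular, $\lambda\,\mathbb E\,y^\top Q^{\mathcal C}y=\mathcal L^\star_\lambda(y)$.

**Theorem 5.1 (variance of the interpolator).** *Let $(K,V)$ be strict, let $\kappa=\kappa(K,V)$, and let $\mathcal C\sim DPP(K/\lambda,V)$. For every $y\in\mathbb R^n$,*
$$\mathbb E\,\mathcal L_\lambda(\Pi_{\mathcal C}y)-\mathcal L_\lambda^\star(y)=\mathbb E\|y-\Pi_{\mathcal C}y\|^2=\lambda\,\mathbb E\sum_{i:\,Q^{\mathcal C}_{ii}>0}\frac{(Q^{\mathcal C}y)_i^2}{Q^{\mathcal C}_{ii}}\le\kappa\,\mathcal L^\star_\lambda(y).$$
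*The average $\bar z$ of $m$ independent interpolators satisfies $\mathbb E\,\mathcal L_\lambda(\bar z)\le(1+\kappa/m)\,\mathcal L^\star_\lambda(y)$.*

*Proof.* The first equality holds because $\lambda\,\mathbb E J(\Pi_{\mathcal C}y)=\mathcal L_\lambda^\star(y)$.

For the second, the residual vanishes on the design, so we sum over pairs $(\mathcal D,i)$ with $\mathcal D$ admissible and $i\notin\mathcal D$. Put $\mathcal C=\mathcal D\cup\{i\}$. By (2.2), $\Pr(\mathcal D)=\lambda Q^{\mathcal C}_{ii}\Pr(\mathcal C)$, and the residual at $i$ is $(Q^{\mathcal C}y)_i/Q^{\mathcal C}_{ii}$. Substitution gives the equality.

The matrices $Q^{1/2}\mathrm{Diag}(Q)^+Q^{1/2}$ and $\mathrm{Diag}(Q)^{+/2}\,Q\,\mathrm{Diag}(Q)^{+/2}$ have the same norm, where $+$ denotes the pseudo-inverse. So $Q\preceq\kappa\,\mathrm{Diag}(Q)$ implies $Q\,\mathrm{Diag}(Q)^+Q\preceq\kappa Q$, which gives the inequality.

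Finally, $\mathcal L_\lambda(z)-\mathcal L^\star_\lambda(y)$ is a quadratic form in $z-Py$, and $\mathbb E\,\Pi_{\mathcal C}y=Py$. Averaging therefore divides its expectation by $m$. ∎

As $\lambda\to0$, the design equals $[n]$ with probability tending to one. The supremum over $y$ of the limiting relative excess is then the least constant in $Q^{[n]}\preceq\kappa\,\mathrm{Diag}(Q^{[n]})$. Thus diagonal domination is also necessary for Theorem 5.1.

The same change of variables gives $\mathbb E\,R_{\mathcal C}(i)\le\lambda P_{ii}$. We may therefore use $\varepsilon_i=4\lambda P_{ii}$ in Theorem 4.2. This produces a deterministic, well-conditioned design with at most $2(p+d_{\rm eff}(\widetilde K/\lambda))$ points.

We turn to the Nyström estimator $\hat z_N$ of [8], which minimizes $\mathcal L_{n\gamma}$ over the range of $\Pi_{\mathcal C}$.

**Corollary 5.2 (Nyström approximation).** *If $\mathcal C\sim DPP(K/\lambda,V)$, then*
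$$\mathbb E\,\mathcal L_{n\gamma}(\hat z_N)\le\Big(1+\frac{\kappa\lambda}{n\gamma}\Big)\mathcal L^\star_{n\gamma}(y).$$
*If $y=z+\epsilon$, with i.i.d. centred noise of variance $\sigma^2$ independent of $\mathcal C$, then*
$$\mathbb E\|\hat z_N-z\|^2\le\Big(1+\frac{\kappa\lambda}{n\gamma}\Big)\mathcal L^\star_{n\gamma}(z)+\sigma^2\big(p+d_{\rm eff}(\widetilde K/(n\gamma))\big).$$

*Proof.* Let $u=K\alpha+V\beta$ be the full minimizer, so that $\alpha=(y-u)/(n\gamma)$. The competitor $\Pi_{\mathcal C}u$ has excess objective
$$\|u-\Pi_{\mathcal C}u\|^2+n\gamma\,J(u-\Pi_{\mathcal C}u).$$
By Theorem 5.1, the first term has mean at most $\kappa\mathcal L^\star_\lambda(u)\le\kappa\lambda J(u)$. Since $J(u-\Pi_{\mathcal C}u)=J(u)-u^\top Q^{\mathcal C}u$, identity (5.1) gives
$$\mathbb E\,J(u-\Pi_{\mathcal C}u)=\lambda\,\alpha^\top\widetilde K(\widetilde K+\lambda\mathbb I)^{-1}\alpha\le\lambda\|\alpha\|^2.$$
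The two terms together are at most $\kappa\lambda\,\mathcal L^\star_{n\gamma}(y)/(n\gamma)$ in expectation. This proves the first claim.

The squared bias is bounded by applying the first claim to the labels $z$. By [8, Sections 5.3 and 5.4], the Nyström smoother is $H=\mathbb P_V+\widetilde L(\widetilde L+n\gamma\mathbb I)^{-1}$ with $0\preceq\widetilde L\preceq\widetilde K$. The variance is $\sigma^2\,\mathrm{Tr}H^2\le\sigma^2\,\mathrm{Tr}H$, which is at most the second term. ∎

The risk bound of [8] holds for all kernels and is relative to the exact risk, but its factor contains $\lambda\,d_{\rm eff}(\widetilde K/\lambda)/(n\gamma)$. For rough kernels, Corollary 5.2 recovers the usual bias–variance bound, up to a constant, already at $\lambda=n\gamma$.

## 6. Discussion and conclusion

For rough kernels, one constant governs both the conditioning of a determinantal design and the variance of its interpolator, and this constant does not grow with the dimension. The values of $C_\theta$ produced by our proof are large, and we have not tried to optimize them. The proof does not cover $\theta\ge1$. For thin-plate splines, Example 3.3 shows that $\kappa$ can be as large as $p+1$. We do not know whether it is always of that order.

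## Appendix

### A.1. Useful results

**Lemma A.1 (Hadamard square).** *If $L$ is positive definite and $\delta_i=1/(L^{-1})_{ii}$, then $L\circ L\succeq\mathrm{diag}(\delta_i^2)$.*

*Proof.* Let $L$ be the Gram matrix of vectors $a_1,\dots,a_n$. Then $\delta_i$ is the squared distance from $a_i$ to the span of the others. Apply Gram–Schmidt in increasing order to get $(u_j)$, and in decreasing order to get $(u_j')$. The product $\langle a_i,u_j\rangle\langle a_i,u'_j\rangle$ vanishes for $i\ne j$, and is at least $\delta_j$ for $i=j$. Bessel's inequality for $\sum_ic_i\,a_i\otimes a_i$ and the orthonormal family $(u_j\otimes u_j')$ gives the result. ∎

For $t\ge0$, let $H_t$ be the complex $L^2$ space of the Gaussian law $\mathcal N(0,2t\mathbb I_d)$. Its norm is $|\cdot|_t$, and its inner product is linear in the first argument. We call a random vector with this law a *step of duration $t$*. The functions $\varphi_j(\xi)=e^{\mathrm i\langle\xi,x_j\rangle}$ satisfy $\langle\varphi_j,\varphi_l\rangle_t=(G_t)_{jl}$.

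For $f\in H_s$, define $M_f:H_t\to H_{t+s}$ and its adjoint by
$$(M_fg)(\xi)=\mathbb E[f(U)g(Z)\mid U+Z=\xi],\qquad (M_f^*h)(\xi)=\mathbb E\big[\overline{f(U)}\,h(\xi+U)\big],$$
where $U$ and $Z$ are independent steps of durations $s$ and $t$. Both operators have norm at most $|f|_s$, and
$$M_f^*\varphi_j=\langle\varphi_j,f\rangle_s\,\varphi_j.\tag{A.1}$$

**Lemma A.2 (almost commutation).** *Let $s,s'>0$ and $r\ge0$, and put $t=r+s'$ and $t'=r+s$. For $f\in H_s$, $f'\in H_{s'}$, $g\in H_t$ and $g'\in H_{t'}$,*
$$\Big|\langle M_fg,M_{f'}g'\rangle_{r+s+s'}-\langle M_{f'}^*g,M_f^*g'\rangle_r\Big|\le\sqrt{\frac{ss'}{tt'}}\;|f|_s\,|f'|_{s'}\,|g|_t\,|g'|_{t'}.$$

*Proof.* Let $U,U',Z$ be independent steps of durations $s,s',r$, and let $Y$ be their sum. Put
$$\Xi=f(U)\,g(U'+Z),\qquad \Xi'=f'(U')\,g'(U+Z).$$
Conditioning on $Z$ shows that $\mathbb E\,\Xi\,\overline{\Xi'}=\langle M_{f'}^*g,M_f^*g'\rangle_r$. Also, $\mathbb E[\Xi\mid Y]=(M_fg)(Y)$ and $\mathbb E[\Xi'\mid Y]=(M_{f'}g')(Y)$. The left-hand side is thus $|\mathbb E\,\mathrm{Cov}(\Xi,\Xi'\mid Y)|$.

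Given $Y$, the variable $\Xi$ is a function of $U$, and $\Xi'$ is a function of $U'$. Under this conditioning, the $d$ coordinate pairs of $(U,U')$ are independent Gaussian pairs, each with correlation $\rho=-\sqrt{ss'/(tt')}$. Gebelein's inequality [10], which holds in every dimension by Hermite expansion, states that
$$|\mathrm{Cov}(\Xi,\Xi'\mid Y)|\le|\rho|\,\big(\mathbb E[|\Xi|^2\mid Y]\;\mathbb E[|\Xi'|^2\mid Y]\big)^{1/2}.$$
Take expectations and use the Cauchy–Schwarz inequality. ∎

### A.2. Proof of Theorem 3.1

Write $E_c(t)=c^\top G_tc$, and let
$$v_i=\inf\{\mathcal E^0_\theta(c):\ \mathbf 1^\top c=0,\ c_i=1\}.$$
We will prove that, for all $\tau>0$ and all $c\in\mathbb R^n$,
$$\sum_ic_i^2\min(v_i,\tau^{-\theta})\le C_\theta\,\mathcal E_\theta^\tau(c).\tag{A.2}$$

Lemma A.3 localizes a Lagrange function at its own scale. Lemma A.4, the main step, replaces it by a smoother one. Lemma A.1 then treats all the points of one scale together, and the extra smoothness allows us to sum over the scales.

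**Lemma A.3 (localization).** *If $v_1\ge1$, then $c_1^2\le C_\theta\,\mathcal E_\theta^1(c)$ for all $c\in\mathbb R^n$.*

*Proof.* Translate the points so that $x_1=0$, and let $I=\mathcal E^1_\theta(c)$. Expanding $e^{2t\langle x_i,x_j\rangle}$ gives
$$E_c(t)=\sum_{k\ge0}\frac{(2t)^k}{k!}\|\mu_k(t)\|^2,\qquad\mu_k(t)=\sum_jc_je^{-t\|x_j\|^2}x_j^{\otimes k}.$$
Let $m=\int_1^2\mu_0(s)\,ds$. Since $\mu_0^2\le E_c$, we have $m^2\le4I$. Define
$$c'_j=c_j\int_1^2e^{-s\|x_j\|^2}ds-m\,\delta_{1j}.$$
Then $\mathbf 1^\top c'=0$ and $c_1'=c_1-m$. As $v_1\ge1$, we get $(c_1-m)^2\le\mathcal E^0_\theta(c')$. It remains to show that $\mathcal E_\theta^0(c')\le C_\theta I$.

For $k\ge1$, the tensors associated with $c'$ are $\mu_k'(t)=\int_1^2\mu_k(t+s)\,ds$. We have $t^k\le\frac{t}{t+s}(t+s)^k$, so by Jensen's inequality these terms contribute at most $\int_1^2\frac t{t+s}E_c(t+s)\,ds$ to $E_{c'}(t)$. Their contribution to $\mathcal E^0_\theta(c')$ is at most
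$$\int_1^\infty\frac{E_c(u)}{u}\int_1^{\min(2,u)}(u-s)^{-\theta}\,ds\,du\le C_\theta I,$$
because the inner integral is at most $C_\theta u^{-\theta}$.

For $k=0$, we have $\mu_0'(t)=\int_1^2\mu_0(t+s)\,ds-m$. If $t\le1$, this equals $\int_2^{2+t}\mu_0-\int_1^{1+t}\mu_0$, so
$$\mu_0'(t)^2\le2t\int_1^3E_c\le18\,tI.$$
If $t\ge1$, then $\mu_0'(t)^2\le2\int_{t+1}^{t+2}E_c+8I$. Integrating both bounds against $t^{-1-\theta}dt$ gives at most $C_\theta I$. ∎

From now on,
$$\eta=\frac{\theta(1-\theta)}4,\qquad \theta'=\theta+2\eta<1,\qquad a=\frac{1-\theta}2.$$
Note that $0<\eta<a$ and $2(a+\eta)<1$.

**Lemma A.4 (gain of smoothness).** *If $c_1^2\le B\,\mathcal E^1_\theta(c)$ for all $c\in\mathbb R^n$, then $c_1^2\le C_\theta B^2\,\mathcal E^1_{\theta'}(c)$ for all $c\in\mathbb R^n$.*

*Proof.* **Step 1: the Lagrange function.** Let $L=\int_1^\infty G_s\,s^{-1-\theta}ds$ and $b=L^{-1}e_1$. Since $b^\top Lb=b_1$, the hypothesis gives $b_1\le B$. Define
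$$F_s=s^{-1-\theta}\sum_lb_l\varphi_l\in H_s\quad(s\ge1),\qquad F_s=0\quad(s<1),$$
and let $f_j(s)=\langle\varphi_j,F_s\rangle_s$. Then
$$\int f_j(s)\,ds=\delta_{1j},\qquad\int s^{1+\theta}|F_s|_s^2\,ds=b_1\le B.\tag{A.3}$$
By the Cauchy–Schwarz inequality and $2\eta<\theta$,
$$\Phi:=\int s^\eta|F_s|_s\,ds\le C_\theta\sqrt B.$$

For measurable families $g=(g_t)_{t\ge0}$ with $g_t\in H_t$, put $\|g\|_\rho^2=\int_0^\infty t^{2\rho}|g_t|_t^2\,dt$, and
$$(Mg)_t=\int_0^tM_{F_s}g_{t-s}\,ds,\qquad(M^*g)_t=\int_1^\infty M_{F_s}^*g_{t+s}\,ds.$$

**Step 2: $M$ is almost normal.** We claim that, whenever $\|g\|_0<\infty$,
$$\|Mg\|_0^2\le\|M^*g\|_0^2+\Phi^2\|g\|_{-\eta}^2.\tag{A.4}$$
Expand $\|Mg\|_0^2$ as the integral, over $T$ and $s,s'<T$, of
$$\langle M_{F_s}g_t,M_{F_{s'}}g_{t'}\rangle_T,\qquad t=T-s,\quad t'=T-s'.$$
It converges absolutely, by Young's inequality. Put $r=T-s-s'$.

Where $r\ge0$, we use Lemma A.2. The terms $\langle M^*_{F_{s'}}g_{r+s'},M^*_{F_s}g_{r+s}\rangle_r$ integrate exactly to $\|M^*g\|_0^2$. In this region $ss'\le tt'$, so the factor in the lemma is at most $(ss'/(tt'))^\eta$.

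Where $r<0$, we have $ss'>tt'$. The integrand is then trivially at most $(ss'/(tt'))^\eta$ times the product of the four norms.

The total error is therefore at most
$$\int_0^\infty\Big(\int_0^Ts^\eta|F_s|_s\,(T-s)^{-\eta}|g_{T-s}|_{T-s}\,ds\Big)^2dT\le\Phi^2\|g\|_{-\eta}^2,$$
again by Young's inequality. This proves (A.4).

**Step 3: a Leibniz identity.** Fix $c\in\mathbb R^n$. Let $\nu_t=t^{-1}\sum_jc_j\varphi_j$ for $t\ge1$, and $\nu_t=0$ otherwise. Define
$$z=M^*\nu,\qquad z'=M^*z,\qquad\zeta_t=\int s\,M_{F_s}^*z_{t+s}\,ds,$$
and
$$X_0=\|\nu\|_{a-\eta},\qquad X_1=\|z\|_a,\qquad X_2=\|z'\|_{a+\eta}.$$
Then $X_0^2=\mathcal E^1_{\theta'}(c)$. Since $|z_t|_t=O(1/(1+t))$, both $X_1$ and $\|z\|_{a+\eta}$ are finite.

By (A.1), the coefficients of $\varphi_j$ in $z_t'$ and in $\zeta_t$ are, respectively,
$$c_j\iint\frac{f_j(s)f_j(s')}{t+s+s'}\,ds\,ds'\qquad\text{and}\qquad c_j\iint\frac{s\,f_j(s)f_j(s')}{t+s+s'}\,ds\,ds'.$$
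Symmetrizing in $s$ and $s'$ and using (A.3), we obtain
$$t\,z_t'+2\zeta_t=c_1\varphi_1\qquad(t\ge0).\tag{A.5}$$
Since $2(1-a)=1+\theta$, and $s\ge1$ on the support of $F$, we also have
$$\max\big(|z'_t|_t,|\zeta_t|_t\big)\le\int s^{1-a}|F_s|_s\,(t+s)^a|z_{t+s}|_{t+s}\,ds\le\sqrt B\,X_1.$$
Taking $t=0$ in (A.5) gives
$$|c_1|\le2\sqrt B\,X_1.\tag{A.6}$$
Using (A.5) once more, $|z_t'|_t\le\sqrt B\,X_1\min(1,4/t)$. Since $2(a+\eta)<1$, it follows that
$$X_2\le C_\theta\sqrt B\,X_1.\tag{A.7}$$

**Step 4: an interpolation inequality.** We show that
$$X_1^2\le X_0\,(X_2+3\Phi X_1).\tag{A.8}$$
We use the elementary bound
$$0\le1-\Big(\frac t{t+s}\Big)^{\rho}\le\frac{s}{t+s}\le\Big(\frac s{t+s}\Big)^{\eta}\qquad(0\le\rho\le1).\tag{A.9}$$
Let $g_t=t^{a+\eta}z_t$ and $h_t=t^{a-\eta}\nu_t$, so that $\|g\|_{-\eta}=X_1$ and $\|h\|_0=X_0$. Because $z=M^*\nu$,
$$X_1^2=\iint\Big(\frac t{t+s}\Big)^{a-\eta}\langle M_{F_s}g_t,h_{t+s}\rangle_{t+s}\,ds\,dt.$$
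If the first factor is replaced by one, the integral becomes the inner product of $Mg$ and $h$. By (A.9), this replacement costs at most
$$\iint s^\eta|F_s|_s\;t^{-\eta}|g_t|_t\;|h_{t+s}|_{t+s}\,ds\,dt\le\Phi X_1X_0.$$
Together with (A.4), this gives
$$X_1^2\le X_0\big(\|Mg\|_0+\Phi X_1\big)\le X_0\big(\|M^*g\|_0+2\Phi X_1\big).$$
Finally,
$$(M^*g)_t-t^{a+\eta}z'_t=\int\big((t+s)^{a+\eta}-t^{a+\eta}\big)M^*_{F_s}z_{t+s}\,ds,$$
and the bracket is at most $s^\eta(t+s)^a$ by (A.9). Minkowski's inequality yields $\|M^*g\|_0\le X_2+\Phi X_1$, and (A.8) follows.

Combining (A.7) with (A.8), and dividing by the finite number $X_1$ if it is nonzero, gives $X_1\le C_\theta\sqrt B\,X_0$. By (A.6), $c_1^2\le C_\theta B^2X_0^2$. ∎

**Proof of (A.2).** Let $L'=\int_1^\infty G_t\,t^{-1-\theta'}dt$. By Lemmas A.3 and A.4, we have $(L'^{-1})_{ii}\le C_\theta$ for every $i$ with $v_i\ge1$. Since $G_s\circ G_t=G_{s+t}$,
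$$L'\circ L'=\int_2^\infty G_t\int_1^{t-1}s^{-1-\theta'}(t-s)^{-1-\theta'}ds\,dt\preceq\frac8{\theta'}\,L'.$$
Lemma A.1 then gives
$$\sum_{i:\,v_i\ge1}c_i^2\le C_\theta\,\mathcal E^1_{\theta'}(c).$$
Apply this to the points $\sqrt T\,x_i$, for which $v_i$ becomes $T^\theta v_i$. We obtain, for every $T>0$,
$$\sum_{i:\,v_i\ge T^{-\theta}}c_i^2\le C_\theta\,T^{\theta'}\int_T^\infty E_c(t)\,t^{-1-\theta'}dt.$$
Multiply by $\theta T^{-1-\theta}$ and integrate over $T\ge\tau$. The left side becomes the left side of (A.2). On the right, exchange the integrals and use
$$\int_0^tT^{\theta'-\theta-1}dT=\frac{t^{\theta'-\theta}}{\theta'-\theta}.$$
This gives $C_\theta\,\mathcal E^\tau_\theta(c)$, as required. ∎

**Proof of (i) and (ii).** The hypotheses are inherited by subsets, so we may take $\mathcal C=[n]$ and write $Q=Q^{[n]}$. Part (i) is trivial for $n=1$. In all other cases $Q_{ii}>0$, and by (2.1),
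$$1/Q_{ii}=\min\{c^\top Kc:\ V^\top c=0,\ c_i=1\}.$$
It suffices to show that
$$\sum_i\frac{c_i^2}{Q_{ii}}\le\kappa\,c^\top Kc\qquad\text{whenever }V^\top c=0.\tag{A.10}$$
Indeed, the Cauchy–Schwarz inequality then gives $(c^\top u)^2\le\kappa\,(c^\top Kc)\,u^\top\mathrm{Diag}(Q)u$, and (2.1) applies.

For the distance pair, (A.10) follows from (2.3) and from (A.2) with $\tau\to0$. For a rough kernel, conditions 2 and 3 of Definition 2.3 give $1/Q_{ii}\le A\min(v_i,\tau^{-\theta})$. Then (A.2) and condition 1 give (A.10) with $\kappa=A^2C_\theta$. ∎

**Proof of (iii).** Let $\kappa_0$ be the constant of the original pair. Fix a set $\mathcal C$ that is admissible for the enlarged pair, and hence for the original one. Equip the original space $N_{\mathcal C}$ with the inner product defined by $K$, and let $h_i$ represent the functional $c\mapsto c_i$.

By (2.1), the original $Q^{\mathcal C}$ is the Gram matrix of the $h_i$. The new one is the Gram matrix of $h_i'=h_i-\Gamma h_i$, where $\Gamma$ is an orthogonal projector of rank at most $q$.

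The operator $\sum_{h_i\neq0}h_i\otimes h_i/\|h_i\|^2$ has norm at most $\kappa_0$. Taking its trace against $\Gamma$ shows that the set
$$\mathcal I=\{i:\ \|\Gamma h_i\|^2>\|h_i\|^2/2\}$$
has at most $2q\kappa_0$ elements. Outside $\mathcal I$, we have $\|h_i\|^2\le2\|h_i'\|^2$. Therefore
$$\Big\|\sum_iu_ih_i'\Big\|\le\Big(2q\kappa_0\sum_{i\in\mathcal I}u_i^2\|h_i'\|^2\Big)^{1/2}+\Big(2\kappa_0\sum_{i\notin\mathcal I}u_i^2\|h_i'\|^2\Big)^{1/2}.$$
By the Cauchy–Schwarz inequality, the square of the right side is at most $2(q+1)\kappa_0\sum_iu_i^2\|h_i'\|^2$. ∎

### A.3. Proof of Theorem 3.2

If $i\in\mathcal C$, both errors vanish. Otherwise, restrict the data to $\mathcal C\cup\{i\}$ and relabel so that $i=1$. By (2.2) and (2.3), the error $R^\theta_{\mathcal C}(1)$ is a multiple, depending only on $\theta$, of the quantity $v_1=v_1(\theta)$ of Section A.2.

Under a dilation of the points, $v_1(\theta)^{1/\theta}$ and $v_1(\vartheta)^{1/\vartheta}$ are multiplied by the same factor. So we may assume $v_1(\theta)=1$, and Lemma A.3 gives $c_1^2\le C_\theta\,\mathcal E^1_\theta(c)$ for all $c$.

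The sequence defined by $\theta_0=\theta$ and $\theta_{k+1}=\theta_k+\theta_k(1-\theta_k)/2$ increases to one. Choose $k$ with $\theta_k\ge\vartheta$. Applying Lemma A.4 $k$ times gives
$$c_1^2\le C\,\mathcal E^1_{\theta_k}(c)\le C\,\mathcal E^1_\vartheta(c)\le C\,\mathcal E^0_\vartheta(c),$$
where $C$ depends only on $\theta$ and $\vartheta$. Hence $v_1(\vartheta)\ge1/C$. Exchanging $\theta$ and $\vartheta$ gives the other inequality. ∎
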